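# How Much Public Information Overturns Misspecified Slow Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frick, Iijima, and Ishii (2023) show that under slow learning an arbitrarily small bias can drive beliefs to a wrong state, and they suggest public signals as a remedy. This paper asks how many correctly interpreted signals the remedy takes. The setting has finitely many ordered states, a one-sided bias, and binary observations whose informativeness vanishes as a power of the remaining uncertainty. Public signals have monotone likelihood ratios and are either boundedly informative or Gaussian. If release dates can be chosen freely, order $\log t$ signals by date $t$ are necessary and sufficient for almost sure learning. A steady flow is far less effective: with positive probability, the wrong belief survives order $t/\log t$ evenly spaced bounded signals. With two states this order is tight, and I find exact thresholds for adaptive policies, fixed calendars, and independent arrivals. The exact thresholds do not depend on the size of the bias.

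## 1 Introduction

### 1.1 Motivation and overview

Consider consumers who learn about a product's safety from earlier adoption decisions, and who slightly underestimate one another's risk tolerance. Frick, Iijima, and Ishii (2023), henceforth FII, show that these consumers become certain that the product is as safe as possible, whatever the truth. The cause is slow learning. As the public grows confident, decisions carry less information, while the error in reading them stays the same.

Now let a regulator publish independent test results, which everyone interprets correctly. Any infinite sequence of tests identifies the state. How many tests can the wrong conclusion withstand? The answer measures how far FII's fragility results can be strengthened. It ranges from logarithmic to almost linear, depending on the timing of the tests.

Section 2 sets up a model with binary observations and a one-sided bias. Section 3 shows that, for any finite number of states, the wrong belief remains globally stable under every policy that releases at most $\underline b\log t$ signals by date $t$. Some fixed calendar with $\bar b\log t$ signals restores learning. Here $\underline b$ and $\bar b$ are positive constants.

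With two states and bounded signals, the thresholds for almost sure learning are as follows. The constants $K$ and $\lambda$ are the mean and the essential supremum of a signal's normalized log-likelihood ratio.

| Timing | Threshold | Signals by date $t$ at the threshold |
|---|---|---|
| Best adaptive policy | budget $2/K$ | $(2/K)\log t$ |
| Best fixed calendar | budget $3/K$ | $(3/K)\log t$ |
| Independent arrivals | rate $e^{-\sqrt{\lambda\log t}}$ | about $t\,e^{-\sqrt{\lambda\log t}}$ |
| Evenly spaced single signals | gaps of order $\log t$ | order $t/\log t$ |

In particular, independent arrivals at rate $t^{-\varepsilon}$ fail with positive probability for every $\varepsilon>0$, although logarithmically many signals succeed when released in batches. The lower bounds for the last two regimes extend to any number of states, with different constants. I prove their matching upper bounds only for two states.

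Timing matters because a signal that shakes a wrong consensus also makes actions look informative again. The bias then regains its force and undoes the signal. To have a lasting effect, evidence must carry beliefs through the whole region of doubt before this happens.

Section 4 applies the results to FII's models of sequential social learning and costly information acquisition.

### 1.2 Related literature

FII raise the possibility of corrective public signals in their Section 4.2.3. Their Example 2 shows that fragility survives a small constant amount of exogenous information that enters through the misperceived signal. Here the added information is separate and correctly understood. With two states, any constant arrival rate then restores learning, so the question is how fast the rate can vanish. The proofs use FII's notion of $q$-dominance and its associated supermartingales. Their stability criteria need dominance for some $q>0$. The threshold for independent arrivals depends on how large $q$ can be at each belief.

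Bohren and Hauser (2021) establish robustness to small misspecification when informativeness does not vanish. Bohren (2016) and Bohren and Hauser (2018) discuss using public information to correct misspecified social learners. I am not aware of earlier results on the growth rate that such information needs under slow learning.

The closest quantitative benchmark is Peres, Rácz, Sly, and Stuhl (2018). In a correctly specified herding model, they show that learning is restored if agent $t$ independently follows her own signal with probability of order $1/t$. Huleihel and Shayevitz (2020) let agents misperceive these probabilities. In the present setting, no polynomially decaying arrival rate suffices. Arieli, Babichenko, Müller, Pourbabaee, and Tamuz (2025) study misperceived signal quality, and Brandl, Huang, and Jain (2026) study a planner who controls disclosure and transfers among correctly specified agents.

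Two further ideas are borrowed. Slow growth of log odds along a run of identical actions is analyzed by Hann-Caruthers, Martynov, and Tamuz (2018). Comparing the height of a barrier with $\log t$ is familiar from simulated annealing (Hajek, 1988).

## 2 Model

### 2.1 Setup

The states are $\omega_1<\dots<\omega_N$, with $N\ge2$. The true state is $\omega^*\ne\omega_N$, and the initial belief $\mu_0$ has full support. Each period $t=1,2,\dots$ has two steps.

First, an *action* $z_t\in\{0,1\}$ is observed. It equals 1 with probability $p(\mu_{t-1})$. Agents believe that this probability is $\hat p_i(\mu_{t-1})$ in state $\omega_i$.

Second, a finite number $m_t\ge0$ of *public signals* is released. The belief $\mu_t$ is the Bayesian update after both steps. Write $n_t=m_1+\dots+m_t$.

Let $\mu_{(1)}\ge\mu_{(2)}$ be the two largest probabilities under $\mu$. Given $a>0$, measure the remaining uncertainty by
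$$\rho(\mu)=\big(\mu_{(2)}/\mu_{(1)}\big)^a .$$

**Assumption 1.** There are $a,\kappa>0$ such that, at every full-support belief:

1. (Interior probabilities.) $p$ and all $\hat p_i$ lie in $[\kappa,1-\kappa]$.
2. (Slow learning.) $\kappa\rho\le\hat p_{i+1}-\hat p_i\le\rho/\kappa$ for all $i<N$.
3. (One-sided bias.) If $\rho\le\kappa$, then $p\ge\hat p_N+\kappa$.

The last condition says that confident agents see action 1 more often than they expect. The discrepancy can be arbitrarily small.

**Assumption 2.** Public signals are revealed in order from a real-valued i.i.d. sequence, independent of all other randomness. Their distributions differ across states and have positive densities $g_i$ with respect to a common measure. Agents know these densities, which have monotone likelihood ratios. Either all ratios $g_i/g_j$ are bounded (*bounded signals*), or $g_i$ is normal with mean $\omega_i$ and variance $\sigma^2$ (*Gaussian signals*).

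Define the normalized log odds and log-likelihood ratios
$$X^{ij}_t=a\log\frac{\mu_t(\omega_i)}{\mu_t(\omega_j)},\qquad Y^{ij}=a\log\frac{g_i(y)}{g_j(y)},$$
where $y$ is a public signal drawn in the true state. When $N=2$, write $X_t=X^{12}_t$, $Y=Y^{12}$, and $K=\mathbb E[Y]>0$.

### 2.2 Policies and learning outcomes

A **policy** chooses $m_t$ from the public history, possibly at random, without seeing unreleased signals. A **schedule** is a deterministic sequence $(m_t)$. A policy has **budget** $b$ if there is a nonrandom date after which $n_t\le b\log t$ along every history.

Learning is **successful** if $\mu_t\to\delta_{\omega^*}$ almost surely (a.s.). **Mislearning** is the event
$$\frac1T\sum_{t\le T}\mu_t(\omega_N)\to1 .$$
All results hold for every full-support initial belief.

## 3 Information thresholds

Assumptions 1 and 2 are maintained throughout this section.

### 3.1 The force of the bias

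Let $\xi^{ij}_t$ be the change in $X^{ij}$ caused by action $z_t$. Put $\rho_t=\rho(\mu_t)$ and $A_t=\sum_{s<t}\rho_s$. Let $\mathcal F_t$ be the history at date $t$, the end of period $t$.

**Lemma 1.** *There are $c_0\in(0,1)$ and $C_0<\infty$ such that, for all $i<j$:*

1. *$\xi^{ij}_t$ is negative if $z_t=1$ and positive if $z_t=0$, and $c_0\rho_{t-1}\le|\xi^{ij}_t|\le C_0\rho_{t-1}$.*
2. *If $q\ge1$ and $q\rho_{t-1}\le c_0$, then $\mathbb E[e^{q\xi^{ij}_t}\mid\mathcal F_{t-1}]\le e^{-c_0q\rho_{t-1}}$.*

In FII's terminology, part 2 says that higher states $q$-dominate lower ones for exponents up to order $1/\rho$.

Assumption 1 does not sign the drift at intermediate beliefs, where actions may favor the truth. The next lemma limits this effect. For a date $s$, let
$$D_s=\sup\sum_{t=s+1}^{v}\big(\xi^{ij}_t+c_0\rho_{t-1}\big).$$
The supremum is over $i<j$ and all $v\ge s$ such that periods $s+1,\dots,v-1$ contain no release.

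**Lemma 2.** *There are $c,C>0$ such that $\mathbb P(D_s>x\mid\mathcal F_s)\le Ce^{-cx}$ for all $x\ge0$, all policies, and all stopping times $s$, on $\{s<\infty\}$.*

### 3.2 Freely timed releases

**Theorem 1.** *There are constants $0<\underline b<\bar b$ such that:*

1. *Under every policy with budget $\underline b$, $\mu_t\to\delta_{\omega_N}$ a.s.*
2. *Under some schedule with budget $\bar b$, learning is successful.*

With two states there are three exact thresholds.

**Theorem 2.** *Let $N=2$.*

1. *If $b<1/K$, then $\mu_t\to\delta_{\omega_2}$ a.s. under every policy with budget $b$. If $b>1/K$, then $\mu_t\to\delta_{\omega_1}$ with positive probability under some schedule with budget $b$.*
2. *If $b<2/K$, mislearning has positive probability under every policy with budget $b$. If $b>2/K$, some policy with budget $b$ makes learning successful.*
3. *If $b<3/K$, no schedule with budget $b$ makes learning successful. If $b>3/K$, some schedule with budget $b$ does.*

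For intuition, note that a long spell without releases around date $t$ pushes any $X$ well inside $(-\log t,\log t)$ down to about $-\log t$. Beliefs well above $\log t$ hardly move. Keeping a correct belief safe therefore takes cumulative evidence of $\log t$, and rescuing a wrong belief takes a burst of $2\log t$.

An adaptive planner can stop spending while beliefs are wrong and save for the rescue. A fixed calendar must pay for both tasks, because an earlier rescue may or may not have worked.

### 3.3 Steady flows

#### 3.3.1 Independent arrivals

Suppose one signal arrives in period $t$ with probability $\pi_t$, independently of everything else, and otherwise none arrives. Set
$$(r,\lambda)=\begin{cases}\big(1,\ \max_{j<N}\operatorname{ess\,sup}Y^{jN}\big)&\text{for bounded signals,}\\[2pt] \big(2,\ a^2(\omega_N-\omega_1)^2/(2\sigma^2)\big)&\text{for Gaussian signals,}\end{cases}$$
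and define
$$H(L)=\int_0^L(u/\lambda)^{1/r}\,du,\qquad \Gamma_t=\frac{H(\log(1/\pi_t))}{\log t}.$$

**Theorem 3.** *Under independent arrivals:*

1. *If $\liminf\Gamma_t>1$, then $\mu_t\to\delta_{\omega_N}$ with positive probability.*
2. *Let $N=2$. If $\liminf\Gamma_t>1/2$, mislearning has positive probability. If $\limsup\Gamma_t<1/2$, learning is successful.*

With two states, the critical arrival rates for bounded and Gaussian signals are therefore, respectively,
$$\exp\!\big(-\sqrt{\lambda\log t}\,\big)\qquad\text{and}\qquad\exp\!\Big(-\big(\tfrac34\sqrt\lambda\,\log t\big)^{2/3}\Big).$$

To see where $H$ comes from, let $\pi=e^{-L}$ and $X=x$. Counting both the action and the possible signal, the wrong state $q$-dominates the truth roughly when $\pi\,\mathbb E[e^{qY}]\le e^{-|x|}$. The largest such $q$ is about $((L-|x|)/\lambda)^{1/r}$. Crossing a short interval of length $dx$ has probability about $e^{-q\,dx}$, so crossing all of $[-L,L]$ has probability about $e^{-2H(L)}$. Learning requires this event to occur within about $t$ attempts.

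#### 3.3.2 Even spacing

Independent arrivals occasionally form a batch by chance. Even spacing removes that possibility.

**Theorem 4.** *There are constants $0<\underline h<\bar h$ such that, if single signals are released at fixed dates $t_1<t_2<\cdots$:*

1. *If signals are bounded and $t_{k+1}-t_k\ge\bar h\log t_k$ for all large $k$, then $\mu_t\to\delta_{\omega_N}$ with positive probability.*
2. *If $N=2$ and $t_{k+1}-t_k\le\underline h\log t_k$ for all large $k$, then learning is successful.*

Part 1 allows $n_t$ to be of order $t/\log t$. On the event it describes, agents become certain of a state that the public signals alone reject with odds of at least $e^{ct/\log t}$, for some $c>0$. They do so while processing every one of those signals correctly.

## 4 Applications

**Sequential social learning** (FII, Section 4.2.2). Each agent sees the public history, a private signal with density $\phi_i$ in state $\omega_i$, and an independent type $\theta\sim F$. She takes action 1 if the expected value of $v(\theta,\omega)$ is positive. Agents believe that types have distribution $\hat F$. Assume:

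- $v$ is strictly increasing in $\omega$, has a continuous positive derivative in $\theta$, and satisfies $v(\theta_i,\omega_i)=0$ for some $\theta_i$, for each $i$.
- $F$ and $\hat F$ have continuous positive densities on $\mathbb R$.
- The $\phi_i$ are continuous and positive on $\mathbb R$, have strictly monotone likelihood ratios, and satisfy $\int\phi_i\phi_j/\phi_k<\infty$ for all $i,j,k$.

These are FII's conditions with added smoothness and integrability. Gaussian private signals with a common variance qualify.

**Costly information acquisition** (FII, Section 4.2.1). An agent chooses a precision $\gamma\in[0,\bar\gamma]$ at cost $\gamma^d$, where $d>2$, and observes feedback $z_t$. Here $p=\beta+\gamma\omega^*$ and $\hat p_i=\hat\beta+\gamma\omega_i$, and these lie in $(0,1)$ for all feasible $\gamma$. She myopically maximizes, net of cost, her expected value of a function of the post-feedback belief. This function is twice continuously differentiable on the simplex, with positive definite Hessian.

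**Proposition 1.** *Assumption 1 holds:*

1. *with $a=1$ under sequential social learning, if $F(\theta_i)<\hat F(\theta_i)$ for all $i$;*
2. *with $a=2/(d-2)$ under costly information acquisition, if $\beta>\hat\beta$.*

These inequalities are the ones under which FII's Propositions 4 and 3 make $\delta_{\omega_N}$ globally stable. Under correct specification, FII show that neither model needs any public signal. With two states, an arbitrarily small one-sided bias raises the requirement to the levels in Theorems 2 and 3, and a larger one raises it no further.

## 5 Concluding remarks

In the environments studied here, FII's global stability conclusion survives a logarithmic amount of arbitrarily timed public evidence, and this order cannot be improved. Convergence to the wrong state with positive probability survives an almost linear amount of steadily released evidence.

The results fix the bias and let time grow. They do not bound the probability of mislearning uniformly as the bias vanishes. I also leave open the exact constant in Theorem 4 and sufficient rates for steady flows when $N\ge3$.

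## Appendix

## A Proofs for Section 3

Constants $c,C>0$ may change between lines. They depend only on the environment and on parameters already fixed. I repeatedly use Ville's inequality: a nonnegative supermartingale starting at $S_0$ ever reaches $x$ with probability at most $S_0/x$.

### A.1 Preliminary results

**Proof of Lemma 1.** Let $\Delta=\hat p_j-\hat p_i$, which is of order $\rho$. The increment is $a\log(1-\Delta/\hat p_j)$ after action 1 and $a\log(1+\Delta/(1-\hat p_j))$ after action 0. This gives part 1. For small $\rho$, Assumption 1.3 gives
$$\mathbb E[\xi^{ij}]=-a\Delta\,\frac{p-\hat p_j}{\hat p_j(1-\hat p_j)}+O(\rho^2)\le-c\rho .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E[e^{q\xi^{ij}}]\le1-cq\rho+Cq^2\rho^2$ when $q\ge1$ and $q\rho$ is small. Reducing $c_0$ gives part 2. ∎

**Proof of Lemma 2.** Until the next release, beliefs evolve as they would without public signals. So take $s=0$, no releases, and an arbitrary $\mu_0$.

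Call date $t$ *central* if $\rho_t>c_0$, and let $\nu_t$ count the central dates before $t$. By Lemma 1,
$$\exp\big(X^{ij}_t-X^{ij}_0+c_0A_t-(C_0+1)\nu_t\big)$$
is a supermartingale for each $i<j$. By Ville's inequality, it suffices to show that $\nu_\infty$ has an exponential tail, uniformly in $\mu_0$.

Let $B=\log(1/c_0)$. At a central date, some pair has $|X^{ij}|<B$. The quantity $-\log\rho$ is the gap between the two largest values of $a\log\mu(\omega_i)$, so it changes by no more than the largest change in any $X^{ij}$. Hence, over $R$ periods starting from a central date, the increase $\alpha$ in $A$ satisfies $\alpha\ge Rc_0e^{-C_0\alpha}$. Thus $\alpha\to\infty$ uniformly as $R\to\infty$. Fix $R$ so large that $R$ consecutive actions 1, starting from any central date, lower every $X^{ij}$ with $i<j$ by more than $2B+\log N^2$.

A *round* starts at a central date and ends at the first central date at least $R$ periods later, if there is one. The next round starts there. Call a round *good* if its first $R$ actions equal 1 and, during the rest of the round, no $X^{ij}$ with $i<j$ rises more than $\log N^2$ above its value after those actions. During that remainder, each $e^{X^{ij}}$ is a supermartingale. So each round is good with conditional probability at least $\kappa^R/2$.

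A completed good round lowers every $X^{ij}$ with $i<j$ by more than $2B$. Along consecutive good rounds, each pair can therefore satisfy $|X^{ij}|<B$ at only one starting date. It follows that $N^2$ consecutive good rounds cannot all be completed. Each round accounts for at most $R$ central dates, so
$$\mathbb P(\nu_\infty\le N^2R)\ge(\kappa^R/2)^{N^2}$$
from every initial belief. The strong Markov property gives the exponential tail. ∎

Let $M_t=\max_{j<N}X^{jN}_t$, which equals $X_t$ when $N=2$. From the definition of $\rho$,
$$\rho_t\ge e^{-|M_t|},\quad\text{with equality if }M_t\le0\text{ or }N=2. \tag{1}$$

**Lemma 3.** *Let $s<T$ and $T\ge2$. Given $\mathcal F_s$, with probability at least $1-T^{-2}$, for all $L\in[0,\log T]$,*
$$\#\{t\in[s,T]:|M_t|\le L\}\le C(1+n_T-n_s)\,e^L\log T .$$

*Proof.* By Lemma 2, with the stated probability $D_u\le C\log T$ for all $u\in[s,T]$. Split $[s,T]$ into at most $1+n_T-n_s$ blocks by starting a new block at each release date. Suppose a block contains $k\ge1$ of the counted dates, the first being $u$ and the last $v$. By (1),
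$$-2L\le M_v-M_u\le D_u-c_0(A_v-A_u)\le D_u-c_0(k-1)e^{-L}.$$
Hence $k\le Ce^L\log T$. ∎

Let $E_T$ be the event that the first $T$ actions equal 1 and every signal released by date $T$ has $Y^{jN}\le0$ for all $j$.

**Lemma 4.** *Under any policy, $\mathbb P(E_T)>0$. On $E_T$, $M_T\le-\log T+C$, where $C$ may depend on $\mu_0$ but not on $T$.*

*Proof.* The sets $\{g_N\ge g_j\}$ are non-null and, by monotone likelihood ratios, nested. This gives the first claim. On $E_T$, $M$ falls by at least $c_0e^{-|M|}$ in each period. It becomes negative within a bounded time, after which $e^{-M}$ grows by at least $c_0$ per period. ∎

### A.2 Proof of Theorem 1

**Part 1.** Consider $D_0$ and the variables $D_s$ at successive release dates. Each is determined by the following release date and has a uniformly bounded conditional exponential moment. By Chernoff's bound and Borel–Cantelli, the first $k$ of them a.s. sum to at most $Ck+O(1)$. Here $O(1)$ denotes an a.s. finite random bound. By the strong law, the first $n$ public signals move each $X^{ij}$ by at most $Cn+O(1)$ in total. Thus, for $i<j$ and $t\le T$,
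$$X^{ij}_T\le-c_0A_T+Cn_T+O(1),\qquad |X^{ij}_t|\le C_0A_T+Cn_T+O(1).$$
The second bound implies $A_T\ge T\exp(-C_0A_T-Cn_T-O(1))$. Since $\log A_T\le A_T$,
$$(1+C_0)A_T\ge\log T-Cn_T-O(1).$$
For small $\underline b$, the first bound now gives $X^{ij}_T\to-\infty$ for all $i<j$.

**Part 2.** Fix a large integer $J$, and release $J^{k+2}$ signals at date $T_k=\lceil\exp(J^k)\rceil$ for each $k\ge1$. This schedule has budget $2J^2$. Let $R_k^-$ and $R_k$ be the values of $\max_{i,j}|X^{ij}|$ just before and just after batch $k$. The following statements hold a.s. for all large $k$, with constants independent of $J$.

By Lemma 2, $D_{T_{k-1}}\le J^k$. If a date $t\in[T_{k-1},T_k)$ satisfies
$$c_0(A_t-A_{T_{k-1}})\ge R_{k-1}+J^k+\log T_k,$$
then $M_t\le-\log T_k$, and so $\rho_t\le1/T_k$. Therefore $A_{T_k}-A_{T_{k-1}}\le C(R_{k-1}+J^k)$. Lemma 1 and the strong law give a constant $C_1$ such that
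$$R_k^-\le C_1(R_{k-1}+J^k),\qquad R_k\le R_k^-+C_1J^{k+2}.$$
For $J\ge2C_1$, it follows that $\limsup R_k/J^{k+2}\le4C_1$. Hence eventually $R_k^-\le C_2J^{k+1}$ for a constant $C_2$.

By the strong law, batch $k$ raises the normalized log odds of $\omega^*$ against every other state by at least $cJ^{k+2}$. For large $J$, all these odds exceed $2J^{k+1}$ after the batch. While they exceed $\frac32J^{k+1}$, the actions up to $T_{k+1}$ move them by at most $C_0T_{k+1}\exp(-\frac32J^{k+1})=o(1)$ in total. So they stay above $\frac32J^{k+1}$ until the next batch, and $\mu_t\to\delta_{\omega^*}$. ∎

### A.3 Proof of Theorem 2

Let $Y_1,Y_2,\dots$ be the values of $Y$ in order of release.

**Lemma 5.** *Let $N=2$. Fix $\eta>0$ and a policy with budget $b$. There is $\gamma>0$ such that, for large $T$ and any $s<T$, the following holds with probability at least $1-T^{-\gamma}$ given $\mathcal F_s$:*
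$$X_v-X_u\le K(n_v-n_u)+\eta\log T\quad\text{for all }s\le u\le v\le T. \tag{2}$$

*Proof.* Assume $\eta<1$. Take $q=15/\eta$ and $B=\log(q/c_0)$, and let
$$S_{uv}=\sum_{t=u+1}^v\xi^{12}_t\,\mathbf 1\{|X_{t-1}|\ge B\}.$$
Lemma 1 gives $\mathbb E[e^{qS_{uv}}\mid\mathcal F_s]\le1$. By a union bound, all $S_{uv}$ are at most $\frac\eta5\log T$, except with probability $O(1/T)$.

Now apply the maximal Chernoff bound to the next $\lfloor b\log T\rfloor$ signals. All sums of consecutive terms $Y_i-K$ among them are at most $\frac\eta5\log T$, except with probability $O(T^{-c})$.

If $|X_t|\ge B$ throughout $[u,v)$, these two bounds give (2). Otherwise, let $u'$ and $v'$ be the first and last dates in $[u,v)$ with $|X|<B$. Then $X_{v'}-X_{u'}\le2B$. Applying the two bounds on $[u,u']$ and $[v',v]$ gives
$$X_v-X_u\le K(n_v-n_u)+\tfrac{4\eta}5\log T+2B+C_0 ,$$
which implies (2) for large $T$. ∎

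**Step 1: too few signals in total.** Suppose that $Kn_T\le\theta\log T$, with $\theta<1$, along a deterministic sequence of dates $T$ that grows at least geometrically. Choose $\eta$ with $\theta+3\eta<1$. By Borel–Cantelli, the conclusions of Lemmas 3 and 5 with $s=0$ a.s. hold for all large $T$ in the sequence.

Then (2) gives $X_t\le(1-\eta)\log T$ for all $t\le T$. By Lemma 3,
$$X_t<-(1-\eta)\log T\quad\text{for all but }o(T)\text{ dates }t\le T. \tag{3}$$
In particular, convergence to $\delta_{\omega_1}$ has probability zero.

If $bK<1$, use $\theta=bK$ and $T=2^k$. Some date in $[T/4,T/2]$ satisfies the inequality in (3). So (2) gives $X_t\le-(1-\theta-2\eta)\log T$ throughout $[T/2,T]$. Thus $X_t\to-\infty$, which proves the lower bound in part 1.

**Step 2: too few signals in every window.** Suppose that, for some $\theta<2$ and all $t$ beyond a nonrandom date,
$$K(n_{4t}-n_t)\le\theta\log t. \tag{4}$$
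I claim that mislearning has positive probability. Choose $\eta$ with $\theta+3\eta<2$, and call date $t$ *low* if $X_t\le-(1-\eta)\log t$.

Given a large low date $t$, apply Lemmas 3 and 5 on $[t,4t]$. Both conclusions hold except with conditional probability $O(t^{-c})$. When they do, (2) and (4) give $X_u\le(1-\eta)\log(4t)$ throughout the window. Lemma 3 then shows that all but $O(t^{1-\eta}\log^2t)$ dates in the window are low. In particular, there is a first low date in $[2t,4t]$, from which the argument can be repeated.

By Lemma 4, a large date $T$ is low on $E_T$. Starting there, the probability that some repetition fails is at most $\sum_{k\ge0}C(2^kT)^{-c}$, which is less than one for large $T$. If none fails, the windows cover $[T,\infty)$ and low dates have density one. This proves the claim.

Condition (4) holds whenever $bK<2$, which proves the lower bound in part 2.

**Step 3: schedules.** Take a schedule with $bK<3$. If $\liminf Kn_t/\log t<1$, Step 1 applies. Otherwise $K(n_{4t}-n_t)\le(bK-1+o(1))\log t$, and Step 2 applies. This proves the lower bound in part 3.

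**Step 4: constructions.** Fix $\varepsilon>0$. The *trickle* releases, in each period $t\ge2$, as many signals as the increase in $\lfloor(1+\varepsilon)K^{-1}\log t\rfloor$. A *batch* at date $T$ consists of $\lfloor(2+2\varepsilon)K^{-1}\log T\rfloor$ signals.

For part 1, use the trickle alone, with budget $(1+\varepsilon)/K$. Choose $\delta>0$ with $(1-\delta)(1+\varepsilon)\ge1+\frac34\varepsilon$. A random walk with positive drift stays nonnegative with positive probability. So, for any $T$, with positive probability $\sum_{i\le n}Y_i\ge(1-\delta)Kn$ for all $n$ and the first $T$ actions equal 0. On this event, for $t\ge T$,
$$X_t\ge X_0+(1+\tfrac34\varepsilon)\log t-K-C_0\sum_{s=T}^{t-1}\rho_s .$$
Since $\sum s^{-1-\varepsilon/2}<\infty$, induction gives $X_t\ge(1+\frac\varepsilon2)\log t$ for all $t\ge T$, provided $T$ is large.

For parts 2 and 3, note that under any finite budget the strong law gives, a.s.,
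$$\max_{u\le v\le t}\Big|\sum_{n_u<i\le n_v}(Y_i-K)\Big|=o(\log t). \tag{5}$$
Suppose a batch is released at a large date $T$. Let $u<T$ be the last date with $X_u\ge-\log T$. The actions in periods $u+1,\dots,T$ move $X$ by at most $2C_0$ in total, because $\rho_s\le1/T$ for $u<s<T$. By (5), $X_T\ge(1+2\varepsilon-o(1))\log T$.

If the trickle runs from then on, (5) gives
$$X_t\ge(1+\varepsilon-o(1))\log t-C_0\sum_{s=T}^{t-1}\rho_s .$$
The same induction yields the following fact.

(∗) Almost surely, after every sufficiently late batch, $X_t\ge(1+\frac\varepsilon2)\log t$ for as long as the trickle runs.

For part 3, run the trickle forever and add batches at the dates $2^{k!}$. Since $\sum_{j\le k}j!\sim k!$, this schedule has budget $(3+4\varepsilon)/K$. It is successful by (∗).

For part 2, release nothing until a date $T$ with $Kn_{T-1}\le\varepsilon\log T$. Release a batch at $T$, and run the trickle until the first date $t\ge T$ with $X_t<\log t$. Then start again. Along every history, $Kn_t\le(2+3\varepsilon)\log t+K$. Every waiting phase ends, and by (∗) there are a.s. only finitely many restarts. Hence $X_t\ge\log t$ eventually.

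Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.4 Proofs of the lower bounds in Theorems 3 and 4

Both proofs specify a ceiling $U_t$ and let $\tau$ be the first date $t\ge T$ with $M_t>U_t$. For large $T$, Lemma 4 gives $\tau>T$ on $E_T$. I show that $\mathbb P(\tau=t\mid E_T)\le Ct^{-1-c}$ for all $t>T$, with constants independent of $T$. Summing over $t$ gives $\mathbb P(\tau=\infty)>0$ for large $T$.

**Theorem 3.** Put $k=1$ for part 1 and $k=2$ for part 2. Define $L_t$ by
$$kH(L_t)=(1+3\varepsilon)\log t,$$
with $\varepsilon>0$ small enough that $\pi_t\le e^{-L_t}$ eventually. Then $L_t$ is a constant multiple of $(\log t)^{r/(r+1)}$. Choose an integer $J>3$ such that $\eta=1/J$ satisfies $(1-3\eta)^3(1+3\varepsilon)\ge1+2\varepsilon$. Set
$$U_t=-\eta L_t\ \text{ if }k=1,\qquad U_t=(1-2\eta)L_t\ \text{ if }k=2 .$$

Fix $t>T$. Write $L=L_t$, $W=\lceil e^{2L}\rceil=t^{o(1)}$, and $s=\max\{T,t-W\}$. Arrival probabilities on $[s,t]$ are at most $2e^{-L}$. The estimates below are conditional on $\mathcal F_s$.

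*Reduction to a crossing.* Except with probability $O(t^{-2})$, the event $\{\tau=t\}$ implies that
$$M_u<-(1-2\eta)L\quad\text{for some }u\in[s,t). \tag{6}$$
If $s=T$, this follows from Lemma 4. Otherwise, Chernoff's bound gives $n_t-n_s\le4We^{-L}$, except with probability $O(t^{-2})$. By Lemma 3, at most $Ce^{(2-2\eta)L}\log t<W$ dates in $[s,t)$ then have $|M_u|\le(1-2\eta)L$. On $\{\tau=t\}$, all $W$ dates have $M_u\le(1-2\eta)L$, so (6) follows.

Also, except with probability $O(t^{-2})$, $M$ rises by at most $\eta^2L$ in each period of the window. This is automatic for bounded signals. For Gaussian signals, the exceptional probability is at most $CWe^{-cL^2}$, and $L^2$ is of order $(\log t)^{4/3}$.

*Crossing one strip.* For $i=1,\dots,J-3$, consider the strip $[-(i+1)\eta L,-i\eta L)$. If $k=2$, also consider the strip $[i\eta L,(i+1)\eta L)$. Define $q_i$ by
$$\lambda q_i^r=(J-i-2)\eta L .$$
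When $M$ is in either strip, (1) gives $e^{-(i+1)\eta L}\le\rho\le e^{-\eta L}$. For large $t$, we thus have $q_i\ge1$ and $q_i\rho\le c_0$. Moreover, $\log\mathbb E[e^{q_iY^{jN}}]\le\lambda q_i^r+o(L)$. By Lemma 1, the expected one-period growth factor of $e^{q_iX^{jN}}$ in the strip is at most
$$e^{-c_0\rho}\big(1+e^{-(i+2)\eta L+o(L)}\big)\le1 .$$
So $\sum_{j<N}e^{q_iX^{jN}}$ is a supermartingale while $M$ is in the strip. Starting within $\eta^2L$ of its bottom, the probability that $M$ first leaves the strip upward, and does so by date $t$, is at most
$$N\exp\big(-q_i(1-\eta)\eta L\big). \tag{7}$$

*Crossing all strips.* Take a path that runs from a date satisfying (6) to $M_t>U_t$, with upward steps of at most $\eta^2L$. For each strip, consider the first time the path reaches the top, and its last entry from below before that time. This gives a crossing of the kind bounded in (7). These crossings occur in order, each ending no later than the next begins.

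There are at most $W^{2J}$ choices for their starting dates. For each choice, successive conditioning bounds the probability by the product of the terms (7). Comparison with an integral gives
$$\sum_{i=1}^{J-3}q_i\,\eta L\ \ge\ H((1-3\eta)L)\ \ge\ (1-3\eta)^2H(L).$$
Therefore
$$\mathbb P(\tau=t\mid E_T)\le O(t^{-2})+(NW)^{2J}e^{-(1-3\eta)^3kH(L)}\le O(t^{-2})+t^{-1-2\varepsilon+o(1)} .$$

If $k=1$, then $\tau=\infty$ implies $M_t\to-\infty$, as required.

If $k=2$, apply Lemma 3 and Chernoff's bound on the windows $[t/2,t]$, with $t$ a power of two. Almost surely, for all large such $t$, only $O(te^{-2\eta L_t}\log t)=o(t)$ dates $u$ in the window have $|X_u|\le(1-2\eta)L_t$. On $\{\tau=\infty\}$, all other dates have $X_u<-(1-2\eta)L_t$. So mislearning occurs. ∎

**Theorem 4.** Set $U_t=\log\big(c_0/(2\log t)\big)-1$, $\gamma=c_0^2e^{-\lambda-2}$, and $\bar h=5\lambda/\gamma$. Fix $t>T$, and put
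$$q=2\log t,\qquad x_0=U_t-\lambda-1,\qquad s=\max\{T,\lceil t/2\rceil\},\qquad V_u=\sum_{j<N}e^{q(X^{jN}_u-x_0)} .$$

Let $u\in(s,t]$. On $\{\tau\ge u\}$ we have $M_{u-1}\le U_t+1<0$, so $q\rho_{u-1}\le c_0$. If $M_{u-1}\ge x_0$, then $c_0q\rho_{u-1}\ge\gamma$. If not, then $V_{u-1}\le N$. Since $Y^{jN}\le\lambda$, Lemma 1 gives in both cases
$$\mathbb E[V_u\mid\mathcal F_{u-1}]\le e^{q\lambda m_u}\big(e^{-\gamma}V_{u-1}+N\big).$$

Releases in $[s,t]$ are at least $2q\lambda/\gamma$ periods apart. Hence $q\lambda(n_t-n_{u-1})\le q\lambda+\gamma(t-u)/2$. Iterating the previous inequality gives
$$\mathbb E\big[V_t\mathbf 1\{\tau\ge t\}\mid\mathcal F_s\big]\le e^{q\lambda}\Big(e^{-\gamma(t-s)/2}\,V_s\mathbf 1\{\tau>s\}+C\Big).$$
If $s=T$, then $V_s\le N$ on $E_T$, by Lemma 4. Otherwise $V_s\mathbf 1\{\tau>s\}\le Ne^{q(\lambda+2)}=t^{O(1)}$ and $t-s\ge t/2-1$. In either case, the right-hand side is at most $Ce^{q\lambda}$.

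On $\{\tau=t\}$ we have $V_t\ge e^{q(\lambda+1)}$. Thus $\mathbb P(\tau=t\mid E_T)\le Ce^{-q}=Ct^{-2}$. Since $U_t\to-\infty$, part 1 follows. ∎

### A.5 Proofs of the upper bounds in Theorems 3 and 4

Let $N=2$. Lemma 1 gives $X_T\ge X_0+\sum_{i\le n_T}Y_i-C_0A_T$. By the strong law, learning is successful if, a.s., $n_T\to\infty$ and
$$C_0A_T\le Kn_T/2\quad\text{for all large }T. \tag{8}$$
Define $\chi>0$ by $e^{-\chi}=\mathbb E[e^{-Y/(2a)}]=\int\sqrt{g_1g_2}$.

**Lemma 6.** *Fix $t_0$. Suppose that for each large $T$ there are numbers $\ell,\gamma>0$ and an integer $W\ge1$ with the following property. Whenever $s\in[t_0,T]$ and $|X_s|\le\ell$,*
$$\mathbb P\big(X_t>\ell\text{ for all }t\in[s+W,T]\mid\mathcal F_s\big)\ge\gamma .$$
*Then a.s., for all large $T$,*
$$A_T\le t_0+Te^{-\ell}+W\lceil2\gamma^{-1}\log T\rceil .$$

*Proof.* Let $s_1$ be the first visit to $[-\ell,\ell]$ from date $t_0$ on, and let $s_{i+1}$ be the first visit from date $s_i+W$ on. For $k=\lceil2\gamma^{-1}\log T\rceil$, we have $\mathbb P(s_{k+1}\le T)\le(1-\gamma)^k\le T^{-2}$. Outside this event there are at most $kW$ visits in $[t_0,T]$, and $\rho\le e^{-\ell}$ at all other dates in that interval. Apply Borel–Cantelli. ∎

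**Theorem 3.** Define $L_t$ by $2H(L_t)=(1-2\varepsilon)\log t$, with $\varepsilon>0$ small enough that $\pi_t\ge e^{-L_t}$ from some date $t_0$ on. Choose $\eta\in(0,\frac13)$ with
$$(1+3\eta)^2(1-2\varepsilon)\le(1-3\eta)(1-\varepsilon).$$
Fix a large $T$, and put $L=L_T$ and $\ell=(1+\eta)L$. Then $\pi_t\ge e^{-L}$ on $[t_0,T]$. Define
$$u(x)=\max\{(1+3\eta)L-|x|,0\},\qquad Q(x)=(u(x)/\lambda)^{1/r}.$$

I construct an event on which $X$ climbs in stages from $[-\ell,\ell]$ to the target $(1+2\eta)L$. The property in Lemma 6 is vacuous if $s+W>T$, so all stages may be assumed to end by $T$.

*One stage.* Suppose a stage starts at $x\in[-\ell,(1+2\eta)L)$, so that $u(x)\ge\eta L$. Put $y=r\lambda Q(x)^{r-1}$. Then $\lambda\le y\le C\sqrt L$ and $Q(x)y=ru(x)$. Also
$$\mathbb P\big(Y\ge(1-\eta)y\big)\ge c\,e^{-(r-1)u(x)}. \tag{9}$$
For bounded signals, (9) holds because $y=\operatorname{ess\,sup}Y$. For Gaussian signals, it holds because $Y$ has positive mean and variance $2\lambda$, and $y^2/(4\lambda)=u(x)$.

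Choose $\delta>0$ with $eC_0\delta\le\min\{1,\eta\lambda\}$, and let $w=\lfloor\delta e^{|x|}\rfloor$.

- If $w\ge1$, the stage *succeeds* when the first signal arrives within $w$ periods and has $Y\ge(1-\eta)y$. Until that signal, induction shows that $|X-x|\le1$ and that actions move $X$ by at most $wC_0e^{1-|x|}\le\eta\lambda$ in total.
- If $w=0$, the stage succeeds when the next period brings action 0 and a signal with $Y\ge(1-\eta)y$.

In either case, a successful stage ends at or above $x'=x+(1-2\eta)y$. The required arrival, together with the action when $w=0$, has probability at least $c\min\{1,e^{|x|-L}\}\ge ce^{-u(x)}$. By (9), the stage succeeds with probability at least $ce^{-Q(x)y}$.

*All stages.* Let $\Phi(x)=(1-3\eta)^{-1}\int_x^\infty Q$. Since $y=o(u(x))$ uniformly in $x$,
$$\int_x^{x'}Q=(1-2\eta+o(1))\,Q(x)y .$$
Moreover, $Q(x)y\ge\eta L\to\infty$. For large $T$, each stage therefore succeeds with probability at least $e^{-(\Phi(x)-\Phi(x'))}$.

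The function $\Phi$ is nonnegative and nonincreasing, and each success advances $X$ by at least $(1-2\eta)\lambda$. By backward induction from the target, consecutive successes lead from $x$ to the target with probability at least $e^{-\Phi(x)}$. This is at least $T^{-(1-\varepsilon)}$, because
$$\Phi(x)\le\frac{2H((1+3\eta)L)}{1-3\eta}\le(1-\varepsilon)\log T .$$
The climb takes $O(L)$ stages, and so at most $W=e^{O(L)}=T^{o(1)}$ periods.

*No return.* While $X>\ell$, the expected one-period growth factor of $e^{-X/(2a)}$ is at most
$$\exp\big(C_0e^{-\ell}/(2a)\big)\,\big(1-e^{-L}(1-e^{-\chi})\big)\le1 .$$
From the target, $X$ therefore falls to $\ell$ or below by date $T$ with probability at most $e^{-\eta L/(2a)}\le\frac12$.

Lemma 6 applies with $\gamma=T^{-(1-\varepsilon)}/2$. It gives
$$A_T\le Te^{-(1+\eta)L}+T^{1-\varepsilon+o(1)}=o(Te^{-L}).$$
By Chernoff's bound and Borel–Cantelli, $n_T\ge Te^{-L}/2$ eventually. This proves (8). ∎

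**Theorem 4.** For large $T$, let $h=\lceil\underline h\log T\rceil$. There is a fixed $t_0$ such that any $h$ consecutive periods in $[t_0,T]$ contain a release. Choose $\delta>0$ with $C_0\delta\le\min\{K/4,2a\chi\}$. Put $\ell=\log(h/\delta)$ and $d=2a(\chi+\log2)$.

While $X>\ell$, the process $\exp(-X_t/(2a)+\chi n_t-\chi t/h)$ is a supermartingale. Also $n_t-n_s\ge(t-s)/h-1$ for $t_0\le s\le t\le T$. Starting from $X_s\ge\ell+d$, the probability that $X$ falls to $\ell$ or below by date $T$ is thus at most $e^{\chi-d/(2a)}=\frac12$.

Suppose that every action is 0 and every released signal has $Y\ge0$. Each period meets this requirement with conditional probability at least $\kappa\,\mathbb P(Y\ge0)>0$. Along such a run, $X$ rises by at least $c_0e^{-|X|}$ per period, so it spends at most $1+e^{|i|+1}/c_0$ dates in $[i,i+1)$. It therefore passes from $[-\ell,\ell]$ to $\ell+d$ within $W\le Ch$ periods, where $C$ does not depend on $\underline h$.

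Lemma 6 applies with $\gamma=e^{-Ch}/2$, which is at least $T^{-1/2}$ for large $T$ if $\underline h$ is small. Hence $A_T\le\delta T/h+T^{1/2+o(1)}$. Since $n_T\ge(1-o(1))T/h$, this proves (8). ∎

## B Proof of Proposition 1

**Part 1.** Let $\theta(\nu)\in[\theta_N,\theta_1]$ be the indifferent type at belief $\nu$. On this interval, $F$ and $\hat F$ are bounded away from 0 and 1, which gives Assumption 1.1. The derivatives $\hat F'$ and $v_\theta$ lie between positive constants there. By the mean value theorem,
$$\hat F(\theta(\nu))-\hat F(\theta(\nu'))=\zeta\sum_i(\nu'_i-\nu_i)\,v(\theta(\nu),\omega_i),\quad\text{with }\zeta\in[c,C]. \tag{10}$$

Let $\mu^s$ be the posterior after private signal $s$, and put $f(s)=\hat F(\theta(\mu^s))$. Then $\hat p_i=1-\int f\phi_i$. If $\omega_k$ is the most likely state under $\mu$, (10) gives
$$|f(s)-\hat F(\theta_k)|\le C(1-\mu^s_k)\le C\rho\sum_j\phi_j(s)/\phi_k(s).$$
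Integrating yields $\hat p_i=1-\hat F(\theta_k)+O(\rho)$, and hence the upper bound in Assumption 1.2. By bounded convergence, $p(\mu)\to1-F(\theta_k)>1-\hat F(\theta_k)$ as $\mu\to\delta_{\omega_k}$. This gives Assumption 1.3.

For $s<s'$, the sum in (10) with $\nu=\mu^s$ and $\nu'=\mu^{s'}$ equals
$$\sum_{i<j}\big(\mu^s_i\mu^{s'}_j-\mu^s_j\mu^{s'}_i\big)\big(v(\theta(\nu),\omega_j)-v(\theta(\nu),\omega_i)\big).$$
All terms are nonnegative, so $f$ is nonincreasing. At $(s,s')=(0,1)$, the term for the two most likely states is at least $c\rho$. So $f(0)-f(1)\ge c\rho$. Finally,
$$\hat p_{i+1}-\hat p_i=\iint_{s<s'}\big(f(s)-f(s')\big)\big(\phi_i(s)\phi_{i+1}(s')-\phi_i(s')\phi_{i+1}(s)\big)\,ds\,ds' .$$
The integrand is nonnegative. Restricting the integral to $s\le0$ and $s'\ge1$ gives the lower bound in Assumption 1.2.

**Part 2.** Let $x=\mu_{(2)}/\mu_{(1)}$, and let $\bar\omega$ be the mean state under $\mu$. Feedback of precision $\gamma$ changes $\mu_i$ by $\pm\gamma\mu_i(\omega_i-\bar\omega)$, divided by the perceived probability of that feedback. The norm of this change lies between $c\gamma x$ and $C\gamma x$, and its perceived mean is zero. By the Hessian condition, the value of the feedback lies between $c\gamma^2x^2$ and $C\gamma^2x^2$.

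Choosing $\gamma$ to be a small multiple of $x^{2/(d-2)}$ yields a net gain of at least $cx^{2d/(d-2)}$. Every optimal $\gamma$ therefore satisfies
$$C\gamma^2x^2-\gamma^d\ge cx^{2d/(d-2)} .$$
This places $\gamma$ between two positive multiples of $x^{2/(d-2)}=\rho$, which gives Assumption 1.2. Assumption 1.1 holds by compactness. Assumption 1.3 holds because $p-\hat p_N\to\beta-\hat\beta>0$ as $\rho\to0$. ∎
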